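# AN ELEMENTARY PROOF OF A THEOREM ON CODERIVATIVES AND THE AUBIN PROPERTY FOR PARAMETRIC VECTOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof, using no coderivative calculus, of the main theorem of Xue, Liao, Li and Lu on the solution mapping of a parametric vector variational inequality in finite dimensions. Under their compactness, inclusion, rank and isolation assumptions, we show that the graphs of the solution mapping and of the constraint mapping locally coincide with one product set. Together with their regularity, upper Lipschitz and closedness assumptions, this yields the coderivative formula and a necessary and sufficient condition for the Aubin property. Two qualification conditions of the original statement turn out never to hold. Our version does not assume them, and its hypotheses can be satisfied.

**Keywords.** Aubin property; Coderivative; Isolated solution; Parametric vector variational inequality; Solution mapping.

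## 1. INTRODUCTION

Let $C\subset R^n$ be a closed convex cone, $K:R^l\rightrightarrows R^m$ be a set-valued mapping, and $F$ be a continuous mapping from $R^l\times R^m$ to the space $\mathscr L(R^m,R^n)$ of linear operators, where $l,m,n\ge1$. Given a parameter $u\in R^l$, the parametric vector variational inequality problem (PVVI) asks for a point of
$$S(u):=\{y\in K(u)\mid F(u,y)(x-y)\notin -C\setminus\{0\},\ \forall x\in K(u)\}.$$

Vector variational inequalities go back to Giannessi [1], and the sensitivity of their gap functions was studied in [2, 3]. A basic stability question is whether $S$ has the Aubin property [4]. This is usually decided by computing a coderivative; see [5, 6] for the general theory and [7, 8] for vector optimization.

Xue, Liao, Li and Lu [9] carried out this program for the PVVI. Their main result, [9, Theorem 4.3], gives the regularity of $S$, its coderivative, its Aubin property and its exact Lipschitzian bound. The proof uses
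$$G(u,y):=F(u,y)(K(u)-y),\qquad V(u,y):=\mathrm{Min}_C\,G(u,y),$$
where $\mathrm{Min}_C Z$ consists of the $z\in Z$ such that $z-z'\notin C\setminus\{0\}$ for all $z'\in Z$. With this notation,
$$S(u)=\{y\in K(u)\mid 0\in V(u,y)\}. \tag{1.1}$$
They compute the coderivative of $G$, transfer it to $V$, pass to $S$ by a chain rule and an intersection rule, and apply the Mordukhovich criterion. We know of no other proof.

The purpose of this paper is to replace these steps by one compactness argument. In [9, Theorem 4.3], the reference solution $\hat y\in S(\hat u)$ is such that $K(\hat u)$ is compact and contains the nearby sets $K(u)$, $F(\hat u,\hat y)$ has full column rank, and $0$ is isolated in $G(\hat u,\hat y)$. We show that $\hat y$ is then locally the only feasible point, and that it remains a solution for every nearby parameter at which it is feasible. The theorem follows from this and the definition of the normal cone.

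The same description shows that conditions (4.9) and (4.11) of [9] are incompatible with the assumptions just listed, so the theorem as printed is vacuous. Our proof does not rely on this inconsistency. We prove the coderivative formula without any of the qualification conditions, and we replace (4.11) of [9] by a weaker condition that is necessary and sufficient for the Aubin property.

Section 2 contains the definitions and two elementary facts. In Section 3, we describe the graph of $S$. In Section 4, we prove the strengthened theorem, deduce [9, Theorem 4.3], and give an example. Section 5 is not needed for that proof. It gives short derivations of the three intermediate theorems of [9], one of them under an added closedness assumption, without which its upper estimate can fail.

## 2. PRELIMINARIES

All spaces are Euclidean, and $\mathscr L(R^m,R^n)$ carries the trace inner product. We write $B$ for the closed unit ball and $\mathrm{gph}\,\Phi$ for the graph of a mapping $\Phi$. The definitions are those of [6, 9].

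**Definition 2.1.** For $\bar x\in\Omega$ and $\varepsilon\ge0$, let
$$\hat N_\varepsilon(\bar x,\Omega):=\Big\{x^*\ \Big|\ \limsup_{x\overset{\Omega}{\to}\bar x}\frac{\langle x^*,x-\bar x\rangle}{\|x-\bar x\|}\le\varepsilon\Big\}.$$
The *regular normal cone* is the convex cone $\hat N(\bar x,\Omega):=\hat N_0(\bar x,\Omega)$. The *limiting normal cone* $N(\bar x,\Omega)$ consists of the limits of sequences $x_k^*\in\hat N_{\varepsilon_k}(x_k,\Omega)$ with $x_k\in\Omega$, $x_k\to\bar x$ and $\varepsilon_k\downarrow0$. The set $\Omega$ is *regular* at $\bar x$ if the two cones agree.

Both cones depend only on the part of $\Omega$ near $\bar x$.

**Definition 2.2.** The *coderivative* of $\Phi$ at $(\bar x,\bar y)\in\mathrm{gph}\,\Phi$ is
$$D^*\Phi(\bar x,\bar y)(y^*):=\{x^*\mid (x^*,-y^*)\in N((\bar x,\bar y),\mathrm{gph}\,\Phi)\}.$$
We call $\Phi$ *regular* at $(\bar x,\bar y)$ if its graph is regular there. For single-valued $\Phi$, we omit $\bar y$.

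**Definition 2.3.** A single-valued mapping $f$ is *locally upper Lipschitzian* at $\bar x$ if $\|f(x)-f(\bar x)\|\le L\|x-\bar x\|$ for some $L$ and all $x$ in its domain near $\bar x$. Such an $f$ is a *locally upper Lipschitzian selection* of $\Phi$ at $(\bar x,\bar y)$ if $f(\bar x)=\bar y$ and $f(x)\in\Phi(x)$ for all $x\in\mathrm{dom}\,\Phi$ near $\bar x$.

**Definition 2.4.** A mapping $\Phi$ has the *Aubin property* around $(\bar x,\bar y)\in\mathrm{gph}\,\Phi$ if, for some $\kappa\ge0$ and some neighborhoods $U$ of $\bar x$ and $W$ of $\bar y$,
$$\Phi(x')\cap W\subset\Phi(x)+\kappa\|x'-x\|B,\qquad\forall x,x'\in U.$$
The infimum of such $\kappa$ is denoted by $\mathrm{lip}\,\Phi(\bar x,\bar y)$.

The next two facts are standard (see [5, 6]). We prove them to keep the argument self-contained.

**Lemma 2.1.** *If $\Omega$ is locally closed around $\bar x\in\Omega$, then $N(\bar x,\Omega)=\{0\}$ if and only if $\bar x\in\mathrm{int}\,\Omega$.*

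*Proof.* At an interior point every $\varepsilon$-normal has norm at most $\varepsilon$, which gives the "if" part. Suppose that $x_k\to\bar x$ with $x_k\notin\Omega$. For large $k$, the point $x_k$ has a nearest point $p_k$ in $\Omega$, and $p_k\to\bar x$. Expanding $\|x_k-p_k\|^2\le\|x_k-x\|^2$ gives
$$2\langle x_k-p_k,x-p_k\rangle\le\|x-p_k\|^2,\qquad\forall x\in\Omega.$$
Hence $(x_k-p_k)/\|x_k-p_k\|\in\hat N(p_k,\Omega)$. Any cluster point of these unit vectors is a nonzero element of $N(\bar x,\Omega)$. □

**Lemma 2.2.** *If $f:R^p\to R^q$ is locally upper Lipschitzian and regular at $\bar x$, then $D^*f(\bar x)(0)=\{0\}$.*

*Proof.* Suppose that $0\ne x^*\in D^*f(\bar x)(0)$. By regularity, $(x^*,0)$ is a regular normal to the graph. But along the graph points over $\bar x+tx^*$, $t\downarrow0$, the quotient in Definition 2.1 is at least $\|x^*\|/(1+L)>0$, a contradiction. □

## 3. LOCAL STRUCTURE OF THE SOLUTION MAPPING

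Fix $(\hat u,\hat y)\in\mathrm{gph}\,K$ and put
$$A:=F(\hat u,\hat y),\qquad P:=\{u\in R^l\mid\hat y\in K(u)\},$$
$$N_P:=N(\hat u,P),\qquad N_K:=N((\hat u,\hat y),\mathrm{gph}\,K).$$
The following hypotheses are part of [9, Theorem 4.3], which imposes the assumptions of [9, Proposition 4.1] with $\hat z=0$.

**Assumption (A).** The point $\hat y$ belongs to $S(\hat u)$, the set $K(\hat u)$ is compact, $K(u)\subset K(\hat u)$ for all $u$ near $\hat u$, the operator $A$ has full column rank, and $0$ is an isolated point of $G(\hat u,\hat y)$.

In [9, Proposition 4.1], compactness and isolation are used to compare the graphs of $G$ and $V$. We apply the same two ingredients directly to $K$ and $S$.

**Proposition 3.1.** *Under (A), the sets $\mathrm{gph}\,S$, $\mathrm{gph}\,K$ and $P\times\{\hat y\}$ coincide near $(\hat u,\hat y)$. Consequently,*
$$N((\hat u,\hat y),\mathrm{gph}\,S)=N_K=N_P\times R^m, \tag{3.1}$$
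*and the same equalities hold for the regular normal cones.*

*Proof.* The continuous injection $x\mapsto A(x-\hat y)$ maps $K(\hat u)$ onto $G(\hat u,\hat y)$ and $\hat y$ to $0$. Hence $\hat y$ is isolated in $K(\hat u)$, and $K_0:=K(\hat u)\setminus\{\hat y\}$ is compact, possibly empty.

For $x\in K_0$, the vector $A(x-\hat y)$ is nonzero. Since $\hat y\in S(\hat u)$, it lies outside the closed set $-C$. By the compactness of $K_0$ and the continuity of $F$, every $(u,y)$ near $(\hat u,\hat y)$ satisfies
$$K(u)\subset K_0\cup\{\hat y\},\qquad y\notin K_0,\qquad F(u,\hat y)(x-\hat y)\notin-C\quad\forall x\in K_0.$$
For such a pair with $y\in K(u)$, the first two relations give $y=\hat y$, and so $u\in P$. For such a pair with $y=\hat y$ and $u\in P$, the first and third give $y\in S(u)$. Since $S(u)\subset K(u)$, the three sets coincide near $(\hat u,\hat y)$.

Finally, Definition 2.1 gives $\hat N_\varepsilon((u,\hat y),P\times\{\hat y\})=\hat N_\varepsilon(u,P)\times R^m$ for all $u\in P$ and $\varepsilon\ge0$. The formulas for the normal cones follow. □

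## 4. CODERIVATIVE AND AUBIN PROPERTY OF THE SOLUTION MAPPING

For $z^*\in R^n$ and $y^*\in R^m$, let
$$H(z^*):=D^*F(\hat u,\hat y)(0)+\big(D^*K(\hat u,\hat y)(A^Tz^*)\times\{-A^Tz^*\}\big),$$
$$\Lambda(y^*):=\{u^*\in R^l\mid (u^*,-y^*)\in H(z^*)+N_K\text{ for some }z^*\in R^n\}.$$
Thus $\Lambda(y^*)$ is the right-hand side of the coderivative formula [9, (4.10)].

**Theorem 4.1.** *Let (A) hold. Suppose that $K$ is regular at $(\hat u,\hat y)$, and that $F$ is locally upper Lipschitzian and regular at $(\hat u,\hat y)$.*

(i) *The mapping $S$ is regular at $(\hat u,\hat y)$ and, for every $y^*\in R^m$,*
$$D^*S(\hat u,\hat y)(y^*)=\Lambda(y^*)=N_P. \tag{4.1}$$

(ii) *Suppose also that $\mathrm{gph}\,K$ is locally closed around $(\hat u,\hat y)$. Then $S$ has the Aubin property around $(\hat u,\hat y)$ if and only if $\Lambda(0)=\{0\}$, or equivalently $\hat u\in\mathrm{int}\,P$. In that case,*
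$$\mathrm{lip}\,S(\hat u,\hat y)=\sup\{\|u^*\|\mid u^*\in\Lambda(y^*),\ \|y^*\|\le1\}=0. \tag{4.2}$$

*Proof.* (i) By Proposition 3.1, the regularity of $K$ passes to $S$ and to $P$. In particular, $N_P$ is a convex cone. By (3.1),
$$D^*S(\hat u,\hat y)(y^*)=D^*K(\hat u,\hat y)(y^*)=N_P,\qquad\forall y^*\in R^m.$$
Lemma 2.2 now gives $H(z^*)=N_P\times\{-A^Tz^*\}$. Therefore, for every $z^*$,
$$H(z^*)+N_K=(N_P+N_P)\times R^m=N_P\times R^m,$$
which proves (4.1).

(ii) As a slice of $\mathrm{gph}\,K$, the set $P$ is locally closed around $\hat u$. By (4.1) and Lemma 2.1, $\Lambda(0)=\{0\}$ if and only if $\hat u\in\mathrm{int}\,P$. By Proposition 3.1, there is a neighborhood $W$ of $\hat y$ such that, for $u$ near $\hat u$, the set $S(u)\cap W$ equals $\{\hat y\}$ if $u\in P$ and is empty otherwise.

If $\hat u\in\mathrm{int}\,P$, then Definition 2.4 holds with $\kappa=0$. The supremum in (4.2) also vanishes, because $N_P=\{0\}$. Conversely, the Aubin property gives $\hat y\in S(u)+\kappa\|u-\hat u\|B$ for $u$ near $\hat u$. Thus $S(u)$ meets $W$ for all $u$ close enough to $\hat u$, and $\hat u\in\mathrm{int}\,P$. □

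We now deduce the original theorem, with all of its hypotheses listed. It involves the mapping
$$M(u,y,z):=\{x\in K(u)\mid F(u,y)(x-y)=z\}$$
and the following conditions, numbered (3.2), (4.8), (4.9) and (4.11) in [9]. Here $\mathrm{Proj}_u$ is the projection onto $R^l$.

- **(Q1)** $\mathrm{Proj}_uD^*F(\hat u,\hat y)(0)\cap(-D^*K(\hat u,\hat y)(0))=\{0\}$.
- **(Q2)** If $(u^*,A^Tz^*)\in D^*F(\hat u,\hat y)(0)$ and $-u^*\in D^*K(\hat u,\hat y)(A^Tz^*)$, then $z^*=0$.
- **(Q3)** $H(z^*)\cap(-N_K\setminus\{0\})=\emptyset$ for every $z^*\in R^n$.
- **(Q4)** If $(u^*,0)\in H(z^*)+N_K$, then $u^*=0$ and $z^*=0$.

**Corollary 4.1** ([9, Theorem 4.3]). *Let (A), (Q1) and (Q3) hold. Suppose that $M$ has a locally upper Lipschitzian selection at $(\hat u,\hat y,0,\hat y)$, and that the graphs of $K$ and $V$ are locally closed around $(\hat u,\hat y)$ and $(\hat u,\hat y,0)$, respectively. Suppose further that, at $(\hat u,\hat y)$, the mapping $K$ is regular and $F$ is locally upper Lipschitzian and regular.*

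*If (Q2) holds, then $S$ is regular at $(\hat u,\hat y)$ and (4.1) holds. If (Q4) holds instead, then $S$ is regular at $(\hat u,\hat y)$ and has the Aubin property around this point, with the exact bound (4.2).*

*Proof.* Apply Theorem 4.1, noting that (Q4) implies $\Lambda(0)=\{0\}$. □

**Remark 4.1.** Under (A), both (Q3) and (Q4) fail. Since $A\ne0$, there is $z^*$ with $A^Tz^*\ne0$. By (3.1),
$$(0,-A^Tz^*)\in H(z^*)\qquad\text{and}\qquad(0,A^Tz^*)\in N_K.$$
This violates (Q3), and adding the two vectors violates (Q4). Theorem 4.1 assumes none of (Q1)–(Q4) and nothing about $M$ or $V$. Its criterion $\Lambda(0)=\{0\}$ is (Q4) with the conclusion $z^*=0$ removed.

The next example shows that the hypotheses of Theorem 4.1 can be met, both with and without the Aubin property.

**Example 4.1.** Let $l=m=1$, $n=2$, $C=R^2_+$ and $F(u,y)=(1+u^2,1+y^2)^T$. Let $K(u)=\{0\}\cup[1,2]$ for $u\le0$ and $K(u)=[1,2]$ for $u>0$. Take $\hat y=0$, so that $P=(-\infty,0]$. All hypotheses of Theorem 4.1 hold at every $\hat u\le0$. If $\hat u<0$, then $D^*S(\hat u,0)(y^*)=\{0\}$ and $S$ has the Aubin property. If $\hat u=0$, then $D^*S(0,0)(y^*)=[0,\infty)$ and the Aubin property fails.

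## 5. CODERIVATIVE FORMULAS WITHOUT THE ISOLATION ASSUMPTION

The intermediate results [9, Theorems 3.1, 4.1 and 4.2] were not used above. Since they do not require (A), we give short proofs of them as well. This section uses two textbook results, both of which are also used in [9].

*Intersection rule* [5, Theorem 6.42]. Let $\Omega_1,\Omega_2$ be locally closed around a common point $w$, and let $N_i:=N(w,\Omega_i)$ satisfy $N_1\cap(-N_2)=\{0\}$. Then $N(w,\Omega_1\cap\Omega_2)\subset N_1+N_2$. If both sets are regular at $w$, then so is their intersection, and equality holds.

*Mordukhovich criterion* [5, Theorem 9.40]. Let $\mathrm{gph}\,\Phi$ be locally closed around its point $(\bar x,\bar y)$. Then $\Phi$ has the Aubin property there if and only if $D^*\Phi(\bar x,\bar y)(0)=\{0\}$. In that case,
$$\mathrm{lip}\,\Phi(\bar x,\bar y)=\sup\{\|x^*\|\mid x^*\in D^*\Phi(\bar x,\bar y)(y^*),\ \|y^*\|\le1\}.$$

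The first proposition is [9, Theorem 3.1] with local closedness of $\mathrm{gph}\,K$ added. Its proof follows the known pattern for normals to image sets; see [5, Theorem 6.43] and [10, Theorem 3.1]. *Inner semicontinuity* of $M$ at $(\hat p,\hat x)$ means that, whenever $p_k\to\hat p$ in $\mathrm{dom}\,M=\mathrm{gph}\,G$, some $x_k\in M(p_k)$ converge to $\hat x$.

**Proposition 5.1.** *Let $\hat x\in K(\hat u)$ and $\hat p:=(\hat u,\hat y,A(\hat x-\hat y))$. Suppose that $\mathrm{gph}\,K$ is locally closed around $(\hat u,\hat x)$, that $M$ is inner semicontinuous at $(\hat p,\hat x)$, and that (Q1) holds with $D^*K(\hat u,\hat x)$ in place of $D^*K(\hat u,\hat y)$. Then, for every $z^*\in R^n$,*
$$D^*G(\hat p)(z^*)\subset D^*F(\hat u,\hat y)(z^*(\hat x-\hat y)^T)+\big(D^*K(\hat u,\hat x)(A^Tz^*)\times\{-A^Tz^*\}\big). \tag{5.1}$$
*If also $F$ is locally upper Lipschitzian and regular at $(\hat u,\hat y)$, $K$ is regular at $(\hat u,\hat x)$, and $M$ has a locally upper Lipschitzian selection at $(\hat p,\hat x)$, then equality holds and $G$ is regular at $\hat p$.*

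*Proof.* Write $w=(u,y,Y,x)$ and $\hat w=(\hat u,\hat y,A,\hat x)$, and put
$$\Omega_1:=\{w\mid Y=F(u,y)\},\quad\Omega_2:=\{w\mid x\in K(u)\},\quad h(w):=(u,y,Y(x-y)).$$
Then $h$ is a polynomial mapping of $\Omega:=\Omega_1\cap\Omega_2$ onto $\mathrm{gph}\,G$. The cones $N_i:=N(\hat w,\Omega_i)$ are the normal cones to the graphs of $F$ and $K$, with zeros in the remaining coordinates. The assumed form of (Q1) therefore gives $N_1\cap(-N_2)=\{0\}$. For $\xi=(u^*,y^*,-z^*)$,
$$\nabla h(\hat w)^T\xi=\big(u^*,\ y^*+A^Tz^*,\ -z^*(\hat x-\hat y)^T,\ -A^Tz^*\big).$$
So $(u^*,y^*)$ belongs to the right-hand side of (5.1) exactly when $\nabla h(\hat w)^T\xi\in N_1+N_2$.

Let $\xi\in N(\hat p,\mathrm{gph}\,G)$ be the limit of $\xi_k\in\hat N_{\varepsilon_k}(p_k,\mathrm{gph}\,G)$, as in Definition 2.1. Inner semicontinuity and the continuity of $F$ give $w_k\in\Omega$ with $h(w_k)=p_k$ and $w_k\to\hat w$. If $L$ is a Lipschitz constant of $h$ near $\hat w$, first-order expansion at $w_k$ gives $\nabla h(w_k)^T\xi_k\in\hat N_{L\varepsilon_k}(w_k,\Omega)$ for large $k$. Hence $\nabla h(\hat w)^T\xi\in N(\hat w,\Omega)\subset N_1+N_2$, which proves (5.1).

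Under the additional assumptions, let $\nabla h(\hat w)^T\xi\in N_1+N_2=\hat N(\hat w,\Omega)$. The two upper Lipschitz conditions give a constant $c$ such that each $p\in\mathrm{gph}\,G$ near $\hat p$ equals $h(w)$ for some $w\in\Omega$ with $\|w-\hat w\|\le c\|p-\hat p\|$. Therefore
$$\langle\xi,p-\hat p\rangle=\langle\nabla h(\hat w)^T\xi,w-\hat w\rangle+o(\|w-\hat w\|)\le o(\|p-\hat p\|).$$
Thus $\xi\in\hat N(\hat p,\mathrm{gph}\,G)$, which gives both equality and regularity. □

**Remark 5.1.** Inclusion (5.1) can fail without closedness. Let $l=2$, $m=n=1$ and $F(u,y)=1+|u_1|-|u_2|$. Let $K(u)=\{0,1\}$ on $E:=\{0\}\cup\{u\mid |u_1|>|u_2|\}$ and $K(u)=\emptyset$ elsewhere. Take $\hat u=0$, $\hat y=0$ and $\hat x=1$.

The set $E\setminus\{0\}$ is open and $E$ contains two distinct lines through $0$, so $N(0,E)=\{0\}$. Hence every value of $D^*K(0,1)$ is $\{0\}$. Moreover, $M\equiv\{1\}$ on $\mathrm{gph}\,G$ near $\hat p$, so the other hypotheses for (5.1) hold. Since $y+z\ge1$ on $\mathrm{gph}\,G$ near $\hat p$, we have $((0,0),-1)\in D^*G(\hat p)(1)$. But the right-hand side of (5.1) is $[-1,1]\times\{-1,1\}\times\{-1\}$.

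The second proposition contains [9, Theorems 4.1 and 4.2]. Condition (5.2) below is [9, (4.3)], and it also follows from the hypotheses (4.2) and (4.7) of [9, Theorem 4.2].

**Proposition 5.2.** *Let $S$ be given by (1.1) with an arbitrary mapping $V$, and let $\hat y\in S(\hat u)$. Suppose that the graphs of $K$ and $V$ are locally closed and regular at $(\hat u,\hat y)$ and $(\hat u,\hat y,0)$, respectively, and that*
$$(u^*,y^*)\in D^*V(\hat u,\hat y,0)(z^*)\cap(-N_K)\ \Longrightarrow\ (u^*,y^*,z^*)=0. \tag{5.2}$$
*Then $S$ is regular at $(\hat u,\hat y)$, and $D^*S(\hat u,\hat y)(y^*)$ equals*
$$\Gamma(y^*):=\{u^*\mid(u^*,-y^*)\in D^*V(\hat u,\hat y,0)(z^*)+N_K\text{ for some }z^*\}.$$
*If $\Gamma(0)=\{0\}$, then $S$ has the Aubin property around $(\hat u,\hat y)$, with exact bound $\sup\{\|u^*\|\mid u^*\in\Gamma(y^*),\ \|y^*\|\le1\}$.*

*Proof.* We have $\mathrm{gph}\,S\times\{0\}=\mathrm{gph}\,V\cap(\mathrm{gph}\,K\times\{0\})$, and (5.2) is the hypothesis of the intersection rule for these two sets. Hence $S$ is regular and
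$$N((\hat u,\hat y),\mathrm{gph}\,S)\times R^n=N((\hat u,\hat y,0),\mathrm{gph}\,V)+(N_K\times R^n).$$
Projecting onto $R^l\times R^m$ gives the coderivative formula. Since $\mathrm{gph}\,S$ is locally closed, the Mordukhovich criterion gives the last assertion. □
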